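# A SHORT PROOF OF THE HE–SUN SECOND-ORDER CONDITION FOR ERROR BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Sun proved that, in a Banach space with modulus of smoothness of power $m\in(1,2]$, a proper lower semicontinuous function has a global error bound of order $m$ if a generalized second-order derivative is uniformly negative outside the solution set. We give a short proof that quotes no variational principle and uses no subdifferential calculus. It consists of one nested family of sublevel sets, a reduced form of the Borwein–Preiss construction, and one inequality for the norm. The constant in the bound improves by the factor $m$ and becomes optimal for $m=2$ in Hilbert spaces. The same construction proves He and Sun's second criterion, for Lipschitz error bounds in arbitrary Banach spaces, with continuity weakened to lower semicontinuity.

**Key words.** error bound, second-order condition, Hölder-smooth subdifferential, modulus of smoothness

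**AMS subject classifications.** 46B20, 49J52, 90C26, 90C31

## 1. Introduction

Throughout, $X$ is a real Banach space and $f:X\to\mathbb R\cup\{\infty\}$ is proper and lower semicontinuous. Put $S:=\{x: f(x)\le 0\}$ and $f(x)_+:=\max\{f(x),0\}$. An error bound of order $m$ is an estimate

$$\operatorname{dist}^m(x,S)\le\gamma f(x)_+\quad\text{for all }x\in X \tag{1.1}$$

with a constant $\gamma>0$. We use the convention $\operatorname{dist}(x,\emptyset)=\infty$, so (1.1) includes the assertion that $S$ is nonempty.

First-order criteria for (1.1), such as those in [1, 10], exclude critical points of $f$ outside $S$. Second-order criteria allow such points, provided that $f$ curves downward there. Huang and Ng [6] found a criterion of this kind for continuous Gâteaux differentiable functions, and Wu and Ye [11] found one for lower semicontinuous functions on Hilbert spaces. The main theorem of He and Sun [5, Theorem 3.1] carries the latter to spaces with modulus of smoothness of power $m$. It gives (1.1) with $\gamma=mL/\delta$, where $L$ measures the smoothness of the norm and $\delta$ the downward curvature of $f$.

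The proof in [5], the only one we know in this generality, quotes two substantial results: the smooth variational principle of Borwein and Preiss [2] and an inequality of Xu and Roach [13]. It then develops a sum rule for the Hölder-smooth subdifferential, differentiates the Borwein–Preiss perturbation term by term, and applies the mean value theorem to verify the hypothesis of the sum rule. A separate estimate along a sequence yields the contradiction.

In this paper the sum rule, the differentiation and the separate estimate are replaced by one step: we sum an upper estimate for $\|x+h\|^m$. This exhibits a subgradient and bounds its remainder at the same time, and it gives $\gamma=L/\delta$. What we need in place of the two quoted results is proved in section 2, using only Cantor's intersection theorem, the Hahn–Banach theorem and convexity in one variable. The main theorem is proved in section 3, and the second criterion of [5] in section 4.

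The underlying ideas have earlier sources. Adding powers of the norm centered at successive approximate minimizers, and obtaining Hölder subgradients in this way, is due to Borwein and Preiss [2]. Nested closed sets were used for this purpose by Li and Shi [8]; see also [3, 7]. Applying such perturbations to $f_+$ is the strategy of [5]. The norm inequalities below are known [12, 13]. Our contribution is the shorter argument and the improved estimates that come with it.

## 2. Smoothness and perturbed minima

The modulus of smoothness of $X$ is

$$\rho_X(\tau):=\sup\{(\|x+h\|+\|x-h\|)/2-1:\ \|x\|=1,\ \|h\|=\tau\}.$$

It is *of power* $m>1$ if $\rho_X(\tau)\le s\tau^m$ for some $s>0$ and all $\tau\ge0$; see [9]. When $f(x)$ is finite, the *Hölder-smooth subdifferential* of order $m$ is

$$\partial_m^{HS}f(x):=\Big\{\xi\in X^*:\ \liminf_{\|h\|\to0}\frac{f(x+h)-f(x)-\langle\xi,h\rangle}{\|h\|^m}>-\infty\Big\}.$$

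For each $x\in X$ fix, by the Hahn–Banach theorem, a functional $J_m(x)$ with $\|J_m(x)\|=\|x\|^{m-1}$ and $\langle J_m(x),x\rangle=\|x\|^m$. In a uniformly smooth space this is the usual duality mapping. Young's inequality gives $m\langle J_m(x),x+h\rangle\le(m-1)\|x\|^m+\|x+h\|^m$, that is,

$$\|x+h\|^m\ge\|x\|^m+m\langle J_m(x),h\rangle. \tag{2.1}$$

As in [5], $L$ denotes a positive constant such that

$$\langle J_m(x)-J_m(y),x-y\rangle\le L\|x-y\|^m\quad\text{for all }x,y\in X. \tag{2.2}$$

**LEMMA 2.1.** *Let $m>1$.*

(i) *If (2.2) holds, then*

$$\|x+h\|^m\le\|x\|^m+m\langle J_m(x),h\rangle+L\|h\|^m\quad\text{for all }x,h\in X. \tag{2.3}$$

(ii) *If $m\le2$ and $X$ has modulus of smoothness of power $m$, then (2.2) holds for some $L$.*

*Proof.* (i) By (2.1), $m\langle J_m(x+th),h\rangle$ is a subgradient at $t$ of the convex function $t\mapsto\|x+th\|^m$. By (2.2), for $t>0$ it is at most $m\langle J_m(x),h\rangle+mLt^{m-1}\|h\|^m$. Integrate over $[0,1]$.

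(ii) Let $\rho_X(\tau)\le s\tau^m$ and $K:=4s+8$. We claim that

$$\|x+h\|^m+\|x-h\|^m\le2\|x\|^m+K\|h\|^m. \tag{2.4}$$

If $\|h\|\ge\|x\|$, the left side is at most $8\|h\|^m$. Otherwise we may scale so that $\|x\|=1$ and $\tau:=\|h\|<1$. Multiplying the concavity inequality $a^{m-1}\le1+(m-1)(a-1)$ by $a\ge0$ gives

$$a^m\le1+m(a-1)+(m-1)(a-1)^2.$$

Take $a=\|x\pm h\|$, so that $|a-1|\le\tau$, and add. The left side of (2.4) is then at most $2+2m\rho_X(\tau)+2\tau^2\le2+K\tau^m$, as claimed.

Subtracting (2.1), written for $-h$, from (2.4) gives (2.3) with $K$ in place of $L$. Adding the instances of this inequality for the pairs $(x,y-x)$ and $(y,x-y)$ gives (2.2) with $L=2K/m$. ∎

*Remark* 2.1. Nothing is lost by assuming $m\le2$ in (ii). For a unit vector $e$ and $t>0$, condition (2.2) with $x=(1+t)e$ and $y=e$ reads $(1+t)^{m-1}-1\le Lt^{m-1}$. This fails for small $t$ when $m>2$. Thus, unless $X=\{0\}$, the constant $L$ in [5, Theorem 3.1] can exist only for $m\le2$.

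The next lemma is the part of the Borwein–Preiss principle that error bounds require. The sets in its proof are plain sublevel sets of an increasing sequence of functions. As a result, the single inequality (2.6) gives both convergence and minimality, with no recursive or telescoping estimates.

**LEMMA 2.2.** *Let $p\ge1$ and $c>0$, and suppose that $f(x_0)_+<c\operatorname{dist}^p(x_0,S)$ for some $x_0\in X$. Then there are a bounded sequence $\{x_n\}_{n\ge0}$, positive numbers $\mu_n$ with $\sum_{n\ge0}\mu_n=c$, and a point $v$ with $0<f(v)\le f(x_0)_+<\infty$ such that*

$$f(y)_+\ge f(v)-\sum_{n=0}^\infty\mu_n\big(\|y-x_n\|^p-\|v-x_n\|^p\big)\quad\text{for all }y\in X. \tag{2.5}$$

*Proof.* Choose $\mu_0\in(0,c)$ with $f(x_0)_+<\mu_0\operatorname{dist}^p(x_0,S)$, and put $\mu_n:=2^{-n}(c-\mu_0)$ for $n\ge1$. Starting from $F_0:=f_+$, define

$$F_{n+1}:=F_n+\mu_n\|\cdot-x_n\|^p$$

and pick $x_{n+1}$ with

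$$F_{n+1}(x_{n+1})\le\min\{F_n(x_n),\ \inf_XF_{n+1}+\mu_{n+1}^2\}.$$

This is possible because $F_{n+1}\ge0$ and $F_{n+1}(x_n)=F_n(x_n)<\infty$.

The set $C_n:=\{z:F_{n+1}(z)\le F_n(x_n)\}$ is closed and contains $x_n$. The functions $F_n$ increase and the numbers $F_n(x_n)$ do not, so $C_{n+1}\subset C_n$. For $n\ge1$,

$$F_{n+1}(z)\le F_n(x_n)\le F_n(y)+\mu_n^2\quad\text{for all }z\in C_n,\ y\in X. \tag{2.6}$$

Taking $y=z$ gives $\|z-x_n\|^p\le\mu_n$ for $z\in C_n$. By Cantor's theorem the sets $C_n$ have a common point $v$, and $x_n\to v$. Since $v\in C_0$,

$$f(v)_++\mu_0\|v-x_0\|^p\le f(x_0)_+<\mu_0\operatorname{dist}^p(x_0,S).$$

Hence $v\notin S$ and $0<f(v)\le f(x_0)_+$. Finally, take $z=v$ in (2.6) and let $n\to\infty$ to obtain (2.5). ∎

## 3. Error bounds of order $m$ in smooth spaces

The following is [5, Theorem 3.1], with $L/\delta$ in place of $mL/\delta$.

**THEOREM 3.1.** *Let $m>1$, and let $X$ be a Banach space satisfying (2.2), as does every space with modulus of smoothness of power $m\in(1,2]$. Let $f:X\to\mathbb R\cup\{\infty\}$ be proper and lower semicontinuous, and let $\delta>0$. Assume that*

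$$\liminf_{\|u\|\to1,\ t\downarrow0}\frac{f(x+tu)-f(x)-t\langle\xi,u\rangle}{t^m}<-\delta \tag{3.1}$$

*whenever $0<f(x)<\infty$ and $\xi\in\partial_m^{HS}f(x)$. Then*

$$\operatorname{dist}^m(x,S)\le(L/\delta)\,f(x)_+\quad\text{for all }x\in X. \tag{3.2}$$

*Proof.* If (3.2) fails at some $x_0$, apply Lemma 2.2 with $p=m$ and $c=\delta/L$. The series

$$\xi:=-m\sum_{n=0}^\infty\mu_nJ_m(v-x_n)$$

converges in $X^*$ because $\{x_n\}$ is bounded. Put $y=v+h$ in (2.5) and estimate each term by (2.3). Since $L\sum\mu_n=\delta$, we get

$$f(v+h)_+\ge f(v)+\langle\xi,h\rangle-\delta\|h\|^m\quad\text{for all }h\in X. \tag{3.3}$$

For small $h$ the right side is positive, so the left side equals $f(v+h)$. Therefore $\xi\in\partial_m^{HS}f(v)$, and the lower limit in (3.1) at $x=v$ is at least $-\delta$. As $0<f(v)<\infty$, this contradicts the assumption. ∎

In a Hilbert space $J_2$ is the identity, so $L=1$, and $\partial_2^{HS}$ is the proximal subdifferential. Thus we have the following special case.

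**COROLLARY 3.2.** *Let $X$ be a Hilbert space, and let $f$ and $\delta$ satisfy the assumptions of Theorem 3.1 with $m=2$. Then $\operatorname{dist}^2(x,S)\le f(x)_+/\delta$ for all $x\in X$.*

*Remark* 3.1. If $X\ne\{0\}$, the constant $1/\delta$ in Corollary 3.2 cannot be lowered. For $\delta'>\delta$ let $f(x):=\delta'(1-\|x\|^2)$. The only proximal subgradient at $x$ is $-2\delta'x$, and the lower limit in (3.1) equals $-\delta'$. On the other hand, $\operatorname{dist}^2(0,S)=1=f(0)/\delta'$. Now let $\delta'\downarrow\delta$.

*Remark* 3.2. The proof uses (3.1) only at $v$, where $f(v)\le f(x_0)_+$. So if (3.1) is assumed only where $0<f(x)<\varepsilon$, then (3.2) still holds wherever $f(x)<\varepsilon$. This is the kind of restriction considered in [11].

## 4. Lipschitz error bounds in arbitrary Banach spaces

With $p=1$, Lemma 2.2 plays the role of Ekeland's principle [4] and leads to the other criterion of [5]. When $f(x)$ is finite, write

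$$f'_-(x;u):=\liminf_{w\to u,\ t\downarrow0}\frac{f(x+tw)-f(x)}{t}.$$

For $\rho>0$, let $D(\rho)$ be the set of points $x$ such that $0<f(x)<\infty$ and $f'_-(x;u)\ge-\rho$ for every unit vector $u$.

**THEOREM 4.1.** *Let $X$ be a Banach space and let $f:X\to\mathbb R\cup\{\infty\}$ be proper and lower semicontinuous. Let $r,\rho,\delta,t$ be positive numbers such that, for every $x\in D(\rho)$,*

(i) *$f(x)>r$;*

(ii) *$f(x+tu)-f(x)+tf'_-(x;-u)<-\delta t^2$ for some unit vector $u$.*

*Then $\operatorname{dist}(x,S)\le f(x)_+/\varepsilon$ for all $x\in X$, where $\varepsilon:=\min\{\rho,\ r/t,\ \delta t/2\}$.*

*Proof.* If the estimate fails at some $x_0$, apply Lemma 2.2 with $p=1$ and $c=\varepsilon$. By (2.5) and the triangle inequality, $f(v+h)_+\ge f(v)-\varepsilon\|h\|$ for all $h$. Hence

$$f(v+h)\ge f(v)-\varepsilon\|h\|\quad\text{whenever }\varepsilon\|h\|<f(v). \tag{4.1}$$

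It follows that $f'_-(v;u)\ge-\varepsilon$ for every unit vector $u$, and so $v\in D(\rho)$. By (i), $f(v)>r\ge\varepsilon t$, so (4.1) applies to $h=tu$. Thus

$$f(v+tu)-f(v)+tf'_-(v;-u)\ge-2\varepsilon t\ge-\delta t^2$$

for every unit vector $u$, contrary to (ii). ∎

In [5, Theorem 4.2], $f$ is real valued and continuous, (i) is assumed, and

$$\limsup_{t\downarrow0}\ \sup_{x\in D(\rho)}\ \inf_{\|u\|=1}\frac{f(x+tu)-f(x)+tf'_-(x;-u)}{t^2}<-\delta.$$

This implies (ii) for all sufficiently small $t$. Theorem 4.1 therefore contains that result, while requiring only lower semicontinuity and a single step length $t$.
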